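# A split feasibility problem on which no stepsizes and no nonnegative inertia make the CQ algorithm converge strongly

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the parameters of the CQ algorithm can always be chosen so that it converges strongly in Hilbert spaces, and answer in the negative. For every bounded linear operator $A$ of infinite rank, we construct a consistent split feasibility problem in which $C$ is a closed subspace of codimension at most one and $Q$ is a closed convex cone. From each starting point in an open dense subset of $C$, the iterates stay bounded away from the solution set for every sequence of real stepsizes, even one chosen with full knowledge of the problem. The same is true when each step is an arbitrary nonnegative combination of the current and earlier negative gradients, which covers inertial, heavy ball and Nesterov-type variants. We also show that, from one explicit starting point, a method that gives nonnegative weights to the gradients at its iterates can converge strongly only if it reduces old weights at a nonsummable rate. This is Halpern's anchoring condition, and it is sharp. As applications, we rule out strong convergence of extragradient variants with bounded trial stepsizes and, when $A=I$, of a broad class of projection and reflection methods. The main tool is a convex function that is conserved by a convex gradient flow.

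## 1 Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces and $A:H_1\to H_2$ is a bounded linear operator. Given nonempty closed convex sets $C\subseteq H_1$ and $Q\subseteq H_2$, the split feasibility problem (SFP) of Censor and Elfving [9] asks for a point of
$$S:=\{x\in C:\ Ax\in Q\}. \tag{1.1}$$
The standard method is Byrne's CQ algorithm [8]. We state it with unrestricted stepsizes.

**Algorithm 1.1.** Start from $x_0\in C$. At step $n$, pick any $\beta_n\in\mathbb R$ and put
$$x_{n+1}=P_C\big(x_n-\beta_nA^*(I-P_Q)Ax_n\big).$$

Wang, Hu, Li and Yao [20] analyzed this iteration for bounded stepsizes, diminishing stepsizes and the dynamic stepsizes of López et al. [15]. They proved strong convergence, with explicit rates, when the SFP is boundedly linearly regular. Without regularity, the general theory gives only weak convergence [15, 21]. Both [21] and [20, Example 2.7] illustrate the gap with Hundal's alternating projections [14], that is, with $\beta_n\equiv1$.

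That example does not tell us whether the algorithm is at fault or only its stepsize, and there are reasons to suspect the stepsize. Long steps accelerate gradient descent [1]. In finite dimensions they can give nearly linear convergence without quadratic growth [11]. For implicit gradient steps, sufficiently long steps always restore strong convergence (Example 2.8). Nevertheless, the known general strong convergence theorems modify the iteration, typically by pulling it towards a fixed anchor as Halpern did [13]. Our purpose is to decide whether such a modification is needed.

In the problems we construct, $C$ is a closed subspace. Define, on $C$,
$$f(x):=\tfrac12\mathrm d_Q^2(Ax),\qquad\text{so that}\qquad \nabla f(x)=P_CA^*(I-P_Q)Ax. \tag{1.2}$$
Algorithm 1.1 then reads $x_{n+1}=x_n-\beta_n\nabla f(x_n)$. Its inertial, extragradient and anchored variants are instances of the following scheme.

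**Algorithm 1.2.** Start from $x_0\in C$. At step $n$, pick a trial point $y_n\in C$ and weights $h_{n+1,i}\ge0$, and put
$$x_{n+1}=x_0-\sum_{i=0}^nh_{n+1,i}\nabla f(y_i).$$

The *forgetting rate* $\lambda_n$ is the least $\lambda\in[0,1]$ such that $h_{n+1,i}\ge(1-\lambda)h_{n,i}$ for all $i<n$. Thus
$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nx_0-\sum_{i=0}^nc_{n,i}\nabla f(y_i)\quad\text{with all }c_{n,i}\ge0. \tag{1.3}$$
Nonnegative stepsizes and nonnegative inertia give $\lambda_n\equiv0$. For Halpern's iteration, $\lambda_n$ is the anchoring parameter.

Our main contribution is a single SFP that defeats all these parameter choices at once (Theorem 2.3). Such a problem exists for every $A$ of infinite rank, whether $A$ is compact or the identity. For a prescribed $\varepsilon>0$ it has a starting point from which no run of Algorithm 1.1 ever reduces $\mathrm d_S$ below $(1-\varepsilon)\mathrm d_S(x_0)$. The same holds for Algorithm 1.2 with $y_n=x_n$ and $\lambda_n\equiv0$. No rule for choosing the parameters is assumed. Since (1.2) is convex with a Lipschitz gradient, these are also theorems about gradient descent and its accelerated versions.

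A second contribution is to identify what strong convergence requires. From a suitable starting point, Algorithm 1.2 can converge strongly only if $\sum\lambda_n=\infty$, provided that its trial points stay near the iterates in the sense of (2.7) below. Halpern's iteration shows that the condition is sharp.

The counterexamples of Baillon [2], Güler [12] and Hundal [14] rest on one trajectory that advances by short steps along a curve which tends weakly to zero. We use the same kind of curve, but arbitrary steps can leave it, so we need invariants on the whole space. For real stepsizes, the invariant is a continuous convex function $\Phi$ that vanishes on $S$ and has a subgradient orthogonal to $\nabla f$ at every point. A step of any length and either sign can only increase $\Phi$. For methods with memory, we use a moving linear functional.

Section 2 constructs the problem and proves the main theorem. Section 3 applies it to familiar algorithms, and Section 4 concludes. The Appendix realizes our objective function as an SFP.

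## 2 Failure of strong convergence of CQ algorithms

We write $a_+:=\max\{a,0\}$, and $|\cdot|$ for the Euclidean norm of $\mathbb R^2$. The distance to a set $\Omega$ is $\mathrm d_\Omega$, and $\operatorname{cone}\Omega$ is the set of finite nonnegative combinations of its elements. A function is sublinear if it is convex and positively homogeneous.

The construction starts from two planar functions whose level curves contain mutually orthogonal logarithmic spirals. For $0<\delta<1$, let $\kappa:=\mathrm e^{\delta\pi/2}$ and
$$\varphi(a,b):=\max_{0\le\alpha\le\pi/2}\mathrm e^{-\alpha/\delta}(a\sin\alpha-b\cos\alpha)_+,\qquad
\psi(a,b):=\max_{0\le\alpha\le\pi/2}\mathrm e^{\delta(\alpha-\pi/2)}(a\cos\alpha+b\sin\alpha)_+ .$$
Both are nonnegative, sublinear and 1-Lipschitz, and $\psi$ is nondecreasing in each variable.

**Proposition 2.1.** *Let $u=(a,b)\in\mathbb R^2$.*

(i) *$\max\{\mathrm e^{-\pi/(2\delta)}a,-b\}\le\varphi(u)\le|u|$, and $\varphi(u)=0$ if and only if $a\le0\le b$.*

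(ii) *$\max\{b,\kappa^{-1}|(a_+,b_+)|\}\le\psi(u)\le|(a_+,b_+)|$.*

(iii) *If $\varphi(u)>0$, the maximum defining $\varphi(u)$ is attained at a unique angle $\alpha=\alpha(u)$, and $\nabla\varphi(u)=\mathrm e^{-\alpha/\delta}(\sin\alpha,-\cos\alpha)$. If $a>0$, the same angle is the unique maximizer for $\psi(u)$, and $\nabla\psi(u)=\mathrm e^{\delta(\alpha-\pi/2)}(\cos\alpha,\sin\alpha)$.*

(iv) *If $0\le a\le\delta b$, then $\psi(u)=b$. If $b<0$ and $|a|\le|b|$, then $\alpha(u)=0$ and $\psi(u)=\kappa^{-1}a_+$.*

*Proof.* For (i) and (ii), take $\alpha=0$ and $\alpha=\pi/2$, and use $\max_\alpha(a\cos\alpha+b\sin\alpha)_+=|(a_+,b_+)|$.

If $\varphi(u)>0$, write $u=r(\cos\theta,\sin\theta)$ with $-\pi<\theta<\pi/2$. The expressions to be maximized are multiples of $\mathrm e^{-\alpha/\delta}\sin(\alpha-\theta)$ and $\mathrm e^{\delta\alpha}\cos(\alpha-\theta)$. Where they are positive, their logarithmic derivatives are $\cot(\alpha-\theta)-1/\delta$ and $\delta-\tan(\alpha-\theta)$. Both decrease strictly and vanish at $\alpha=\theta+\arctan\delta$. Hence
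$$\alpha(u)\ \text{is the point of }[0,\pi/2]\text{ nearest to }\theta+\arctan\delta, \tag{2.1}$$
and this angle also maximizes the second expression when $a>0$. A maximum of a compact family of linear functions is differentiable wherever the maximizer is unique. This proves (iii). Assertion (iv) follows from (2.1) and (ii). □

We now chain these planes together. Fix $\varepsilon\in(0,1)$ and put $\delta_j:=\varepsilon2^{-j-1}$ for $j\ge1$. Let $\varphi_j,\psi_j,\kappa_j$ correspond to $\delta_j$, and set
$$K_j:=\kappa_1\cdots\kappa_j,\qquad K:=\lim_jK_j=\mathrm e^{\pi\varepsilon/4}\le(1-\varepsilon)^{-1}.$$
Consider weights $w_j$ satisfying
$$0<w_j\le4^{-j}\quad(j\ge1),\qquad w_j\sum_{i<j}\frac{\mathrm e^{\pi/(2\delta_i)}}{w_i}\le\frac{\delta_{j-1}\delta_j}{8}\quad(j\ge2). \tag{2.2}$$
In particular, $\{w_j\}$ is decreasing. For an orthonormal sequence $\{e_j\}_{j\ge1}$, put $e_0:=0$ and
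$$\xi_j(x):=\langle x,e_j\rangle,\qquad v_j(x):=w_j\varphi_j\big(\xi_{j-1}(x),\xi_j(x)\big).$$
Our objective is a smoothed maximum of the $v_j$. It is essential that this smoothing ignores small terms exactly. The next proposition is proved in the Appendix.

**Proposition 2.2.** *Suppose that $A$ has infinite rank. There exist a closed subspace $C\subseteq H_1$ of codimension at most one, an orthonormal sequence $\{e_j\}\subseteq C$, weights satisfying (2.2), and a closed convex cone $Q\subseteq H_2$, such that the function (1.2) is*
$$f(x)=\frac12\min_{t\ge0}\Big\{t^2+\sum_{j\ge1}(v_j(x)-t)_+^2\Big\}\qquad(x\in C). \tag{2.3}$$
*The minimizer $t(x)$ satisfies $t(x)\ge\frac12\max_jv_j(x)$, and*
$$\nabla f(x)=\sum_{j:\ v_j(x)>t(x)}\big(v_j(x)-t(x)\big)\nabla v_j(x), \tag{2.4}$$
*where the sum is finite. One can take $C=H_1$ if the range of $A$ is not dense. One can take $\{e_j\}$ to be a basis of $C$ if $H_1$ is separable and $A$ is injective.*

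From now on, the SFP is the one given by Proposition 2.2. By Proposition 2.1(i),
$$S=\{x\in C:\ \xi_j(x)=0\text{ for all }j\},\qquad \mathrm d_S^2(x)=\sum_j\xi_j(x)^2\quad(x\in C).$$
So the problem is consistent, and its solution is unique when $\{e_j\}$ is a basis of $C$.

**Theorem 2.3.** *Let $A$ have infinite rank and let $\varepsilon\in(0,1)$. The SFP of Proposition 2.2 has the following properties.*

(a) *For any $x_0\in C$ and any real stepsizes, Algorithm 1.1 satisfies*
$$\mathrm d_S(x_n)\ge(1-\varepsilon)\Big(\sum_j\xi_j(x_0)_+^2\Big)^{1/2}\quad\text{for all }n. \tag{2.5}$$

(b) *Let $y_n=x_n$ in Algorithm 1.2. Suppose that $\lambda_n\equiv0$, or that $\xi_j(x_0)\ge0$ for all $j$. Then*
$$\mathrm d_S(x_n)\ge(1-\varepsilon)\prod_{i<n}(1-\lambda_i)\,\sup_j\xi_j(x_0)\quad\text{for all }n. \tag{2.6}$$

(c) *Start Algorithm 1.2 from $\bar x:=\sum_j2^{-j}e_j$, and suppose that*
$$\mu:=\sup_{n,j}4^j|\xi_j(y_n-x_n)|<\infty. \tag{2.7}$$
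*If $\sum_n\lambda_n<\infty$, then $\inf_n\mathrm d_S(x_n)>0$.*

The right-hand side of (2.5), and that of (2.6) when $\lambda_n\equiv0$, is positive whenever some $\xi_j(x_0)$ is positive. Such points form an open dense subset of $C$. For $x_0=e_1$, both bounds equal $(1-\varepsilon)\mathrm d_S(x_0)$. Remark 2.6 gives a basis-free sufficient condition for (2.7).

We prepare the proof with two lemmas. Call $j$ *active* at $x\in C$ if $v_j(x)>t(x)$. For such $j$, let $\alpha_j(x)$ be the maximizing angle of $\varphi_j$ at $(\xi_{j-1}(x),\xi_j(x))$, and put
$$\tau_j(x):=\cos\alpha_j(x)\,e_j-\sin\alpha_j(x)\,e_{j-1}.$$
By (2.4) and Proposition 2.1(iii),
$$-\nabla f(x)\in\operatorname{cone}\{\tau_j(x):\ j\text{ is active at }x\}. \tag{2.8}$$

Define functions on $C$ by
$$N_0:=0,\qquad N_j:=\psi_j(N_{j-1},\xi_j).$$
They are continuous and sublinear, because $\psi_j$ is sublinear and nondecreasing. Proposition 2.1(ii) and induction give
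$$\xi_j\le N_j\le\Big(\sum_{i\le j}(\xi_i)_+^2\Big)^{1/2}\le K_jN_j\le K_{j+1}N_{j+1}\qquad(j\ge1). \tag{2.9}$$
The first lemma says that an active index sees only its own plane.

**Lemma 2.4.** *If $j$ is active at $x$, then at least one of the following holds:*

(I) *$\xi_{j-1}(x)>0$, and $N_j=\psi_j(\xi_{j-1},\xi_j)$ in a neighborhood of $x$;*

(II) *$\alpha_j(x)=0$, and $N_j=\kappa_j^{-1}N_{j-1}$ in a neighborhood of $x$.*

*Proof.* Functions are evaluated at $x$ unless stated otherwise. If $j=1$, then $\xi_0=0$ and $v_1>0$ force $\xi_1<0$, so (II) holds.

Let $j\ge2$ and $\rho:=|(\xi_{j-1},\xi_j)|>0$. For every $i$ we have $v_i\le2t<2v_j\le2w_j\rho$. Apply Proposition 2.1(i) to the indices $i<j$, and then use (2.9) and (2.2). This gives
$$N_{j-2}\le\sum_{i<j}(\xi_{i-1})_+\le\tfrac14\delta_{j-1}\delta_j\rho,\qquad \xi_{j-1}\ge-\tfrac14\delta_{j-1}\delta_j\rho. \tag{2.10}$$

Suppose first that $\xi_{j-1}>\delta_j\rho/4$. Then $0\le N_{j-2}<\delta_{j-1}\xi_{j-1}$ at $x$, and hence near $x$. By Proposition 2.1(iv), $N_{j-1}=\xi_{j-1}$ near $x$, which gives (I).

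Otherwise $|\xi_{j-1}|\le\delta_j\rho/4$ by (2.10). Consequently $|\xi_j|>\rho/2$ and $N_{j-1}\le N_{j-2}+|\xi_{j-1}|\le\delta_j\rho/2$. Thus, near $x$,
$$|\xi_{j-1}|<\delta_j|\xi_j|\qquad\text{and}\qquad0\le N_{j-1}<\delta_j|\xi_j|.$$
If $\xi_j<0$, Proposition 2.1(iv) gives (II). If $\xi_j>0$, then $v_j>0$ forces $\xi_{j-1}>0$. By Proposition 2.1(iv), both $N_j$ and $\psi_j(\xi_{j-1},\xi_j)$ then equal $\xi_j$ near $x$, and (I) holds. □

For $s\ge\pi/2$, write $s=(j-1)\pi/2+\alpha$ with $0<\alpha\le\pi/2$, and put
$$\nu(s):=K_j\,\mathrm e^{\delta_j(\alpha-\pi/2)}\big(\cos\alpha\,e_{j-1}+\sin\alpha\,e_j\big).$$
This curve is continuous and piecewise smooth, lies in $S^\perp$, and has nonnegative coordinates. Moreover,
$$\nu(k\pi/2)=K_ke_k,\qquad\|\nu(s)\|\le K,\qquad\|\nu'(s)\|\le2K. \tag{2.11}$$
The *positions* of $y\in C$ are the numbers $(j-1)\pi/2+\alpha_j(y)$, where $j$ is active at $y$ and $\alpha_j(y)>0$. There are finitely many. Each has $j\ge2$, by the first line of the preceding proof.

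**Lemma 2.5.** *Let $y\in C$ and $s\ge\pi/2$.*

(i) *If no position of $y$ exceeds $s$, then $\langle\nu(s),\nabla f(y)\rangle\le0$.*

(ii) *If $s$ is a position of $y$, then $\langle\nu(r),y\rangle\le\langle\nu(s),y\rangle$ for $\pi/2\le r\le s$.*

*Proof.* Write $s=(l-1)\pi/2+\alpha$ with $0<\alpha\le\pi/2$.

(i) By (2.8), it suffices to check that $\langle\nu(s),\tau_j(y)\rangle\ge0$ for each active $j$. If $\alpha_j(y)=0$, then $\tau_j(y)=e_j$ and this is clear. Otherwise $j\le l$, and there are three cases.

- If $j=l$, the inner product is a positive multiple of $\sin(\alpha-\alpha_j(y))\ge0$.
- If $j=l-1$, it is a positive multiple of $\cos\alpha\cos\alpha_j(y)\ge0$.
- If $j<l-1$, it is zero.

(ii) Here $l$ is active at $y$ and $\alpha_l(y)=\alpha>0$, so case (I) of Lemma 2.4 holds. By Proposition 2.1(iii), $\langle\nu(s),y\rangle=K_lN_l(y)$. Suppose that $(i-1)\pi/2<r\le i\pi/2$, so that $i\le l$. The definition of $\psi_i$, its monotonicity and (2.9) give
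$$\langle\nu(r),y\rangle\le K_i\psi_i\big(\xi_{i-1}(y),\xi_i(y)\big)\le K_iN_i(y)\le K_lN_l(y).\qquad□$$

*Proof of Theorem 2.3.* (a) Put $\Phi:=\lim_lK_lN_l$. By (2.9),
$$\Big(\sum_j\xi_j(x)_+^2\Big)^{1/2}\le\Phi(x)\le K\,\mathrm d_S(x).$$
It is therefore enough to prove that
$$\Phi\big(x-\beta\nabla f(x)\big)\ge\Phi(x)\quad\text{for all }x\in C\text{ and }\beta\in\mathbb R. \tag{2.12}$$

Let $j$ be active at $x$. We claim that $N_j(x+\eta\tau_j(x))=N_j(x)+o(|\eta|)$ as $\eta\to0$. In case (I) of Lemma 2.4, this holds because $\nabla\psi_j$ is orthogonal to $(-\sin\alpha_j(x),\cos\alpha_j(x))$, by Proposition 2.1(iii). In case (II), it holds because $\tau_j(x)=e_j$ and $N_{j-1}$ does not depend on $\xi_j$.

The vector $\tau_j(x)$ changes no coordinate beyond the $j$-th, and each $\psi_i$ is 1-Lipschitz. Hence $N_l(x+\eta\tau_j(x))=N_l(x)+o(|\eta|)$ for every $l\ge j$.

Now take $l$ larger than all indices active at $x$, and take a subgradient $\sigma\in\partial N_l(x)$. The last estimate, used for both signs of $\eta$, shows that $\sigma\perp\tau_j(x)$ for every active $j$. By (2.8), $\sigma\perp\nabla f(x)$. The subgradient inequality gives $N_l(x-\beta\nabla f(x))\ge N_l(x)$. Multiplying by $K_l$ and letting $l\to\infty$ proves (2.12).

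(b), (c) In both cases $\lambda_n\langle\nu(s),x_0\rangle\ge0$ for all $n$ and $s$. Fix $m\ge0$, and fix $k\ge1$ such that no position of $y_0,\dots,y_{m-1}$ exceeds $k\pi/2$. Put $s_m:=k\pi/2$. For $n\ge m$, let $s_{n+1}$ be the maximum of $s_n$ and the positions of $y_n$. Define
$$a_n:=\langle\nu(s_n),x_n\rangle,\qquad r_n:=\big|\langle\nu(s_{n+1})-\nu(s_n),\,y_n-x_n\rangle\big|.$$

Either $s_{n+1}=s_n$, or $s_{n+1}$ is a position of $y_n$. By Lemma 2.5(ii), $\langle\nu(s_{n+1})-\nu(s_n),y_n\rangle\ge0$ in both cases, and so
$$\langle\nu(s_{n+1}),x_n\rangle\ge a_n-r_n.$$
By Lemma 2.5(i), $\langle\nu(s_{n+1}),\nabla f(y_i)\rangle\le0$ for all $i\le n$. Taking the inner product of (1.3) with $\nu(s_{n+1})$ yields $a_{n+1}\ge(1-\lambda_n)a_n-r_n$. With (2.11), we obtain
$$K\,\mathrm d_S(x_n)\ge a_n\ge K_k\,\xi_k(x_m)\prod_{i=m}^{n-1}(1-\lambda_i)-\sum_{i=m}^{n-1}r_i\qquad(n\ge m). \tag{2.13}$$
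In case (b), all $r_i$ vanish. Taking $m=0$ and $k$ arbitrary gives (2.6).

In case (c), choose $m$ so that $\Pi:=\prod_{i\ge m}(1-\lambda_i)>0$. Every gradient is a finite combination of the $e_j$. Hence, for all large $k$, the requirement on positions is met and $\xi_k(x_m)=2^{-k}$.

For $(j-1)\pi/2<s<j\pi/2$, the vector $\nu'(s)$ lies in the span of $e_{j-1}$ and $e_j$. So (2.7) and (2.11) give $|\langle\nu'(s),y_i-x_i\rangle|\le4K\mu\,4^{-(j-1)}$. The intervals $[s_i,s_{i+1}]$ do not overlap and lie in $[k\pi/2,\infty)$. Therefore
$$\sum_{i\ge m}r_i\le\sum_{j>k}2\pi K\mu\,4^{-(j-1)}\le9K\mu\,4^{-k}.$$
By (2.13), $K\mathrm d_S(x_n)\ge\Pi2^{-k}-9K\mu4^{-k}$ for all $n\ge m$, and this bound is positive for large $k$. Finally, none of $x_0,\dots,x_{m-1}$ lies in $S$, since each has infinitely many nonzero coordinates. □

**Remark 2.6.** Condition (2.7) holds if each offset has the form $y_n-x_n=\sum_ic_i\nabla f(z_i)$, with real $c_i$, and with $\sum_i|c_i|\|z_i\|$ bounded independently of $n$.

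To see this, take $t=\max_iv_i$ in (2.3). This gives
$$\sqrt{2f(\pm e_j)}\le w_j\le4^{-j}. \tag{2.14}$$
The function $\sqrt{2f}=\mathrm d_Q(A\,\cdot)$ is sublinear, so the $j$-th coordinate of each of its subgradients is at most $4^{-j}$ in absolute value. Hence $|\xi_j(\nabla f(z))|\le4^{-j}\sqrt{2f(z)}\le4^{-j}\|A\|\|z\|$.

The next two examples show that the restrictions in Theorem 2.3 are needed.

**Example 2.7.** *Negative coefficients cannot be combined with memory.* Let $x_0=e_1$. Only the index 2 is active, and $-\nabla f(x_0)$ is a positive multiple of $e_2-\delta_2e_1$. So one step leads to $x_1=\frac12e_1+\frac1{2\delta_2}e_2$.

At this point $\alpha_2=\pi/2$. Also $v_3\le\delta_3v_2/8$ by (2.2), and all other $v_j$ vanish. Thus $\nabla f(x_1)$ is a positive multiple of $e_1$, and $x_0-c\nabla f(x_1)=0\in S$ for a suitable $c>0$. A method that is allowed to retract its first step solves the problem exactly. What obstructs the methods of Theorem 2.3 is their inability to undo old steps, rather than a lack of information.

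**Example 2.8.** *Condition (2.7) cannot be dropped.* The implicit step $x_{n+1}=x_n-\beta_n\nabla f(x_{n+1})$ is Algorithm 1.2 with $y_n=x_{n+1}$ and $\lambda_n=0$. For a continuous convex function with a minimizer, the proximal point of $x$ converges strongly to the nearest minimizer as the parameter tends to infinity [3]. Hence sufficiently large $\beta_n$ give $\|x_{n+1}-P_Sx_n\|\le\frac12\mathrm d_S(x_n)$, and then $\{x_n\}$ converges strongly to a solution. By (2.5), no choice of explicit steps can imitate this.

We close the section by comparing Theorem 2.3 with earlier counterexamples.

**Remark 2.9.** Baillon [2] found a convex gradient flow that converges only weakly. Güler [12] adapted it to the proximal point algorithm with bounded parameters. Hundal [14] treated alternating projections between a hyperplane and a cone. His example was simplified in [16] and extended to averaged projections and proximal iterations in [4]. Counterexamples for the Douglas–Rachford method appear in [7] for monotone operators and in the recent preprint [22] for convex feasibility.

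The chain of quarter turns through consecutive coordinate planes, with rapidly decreasing weights, is taken from Baillon and Hundal. The passage between hyperplane–cone pairs and proximal maps is in the spirit of [4]. Each of these works concerns a fixed iteration or a restricted range of parameters. To our knowledge, a problem that defeats all stepsizes and all nonnegative inertia is new, as are the conserved function $\Phi$ and the general necessity of forgetting.

Bauschke and Tung [5] recently showed that Cesàro means of alternating projections may fail to converge strongly. Theorem 2.3 concerns the iterates themselves and makes no claim about averages formed afterwards.

## 3 Applications to variants of the CQ algorithm

Throughout this section, the SFP is that of Proposition 2.2.

### 3.1 Stepsize rules and inertia

Theorem 2.3(a) covers all three classes of stepsizes in [20]. It also covers line searches, the Polyak and Barzilai–Borwein rules, long-step schedules, and random stepsizes along every sample path. Thus no stepsize rule can replace the regularity assumption of [20], even if only strong convergence is wanted. Inertia does not help either.

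**Corollary 3.1.** *Let $\beta_n\ge0$ and $\theta_{n,i}\ge0$ be arbitrary, and consider*
$$y_n=x_n+\sum_{i=1}^n\theta_{n,i}(x_i-x_{i-1}),\qquad x_{n+1}=P_C\big(y_n-\beta_nA^*(I-P_Q)Ay_n\big).$$
*For every $x_0\in C$ and every $n$, both $\mathrm d_S(x_n)$ and $\mathrm d_S(y_n)$ are at least $(1-\varepsilon)\sup_j\xi_j(x_0)$.*

*Proof.* Consider the interleaved sequence $x_0,y_0,x_1,y_1,\dots$. By induction, each of its increments is a nonnegative combination of negative gradients at its earlier terms. Apply Theorem 2.3(b) with zero forgetting rates. □

This includes Nesterov's method [17], with or without restarts. Hence the weak convergence theorems for its iterates [6, 10] cannot be improved to strong convergence. Theorem 2.3(b) applies directly to the heavy ball method and to nonlinear conjugate gradient methods, as long as the stepsizes and the momentum or conjugacy parameters are nonnegative.

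### 3.2 Extragradient steps and anchoring

Consider
$$y_n=x_n-\gamma_n\nabla f(x_n),\qquad x_{n+1}=x_n-\beta_n\nabla f(y_n), \tag{3.1}$$
with $\{\gamma_n\}$ bounded and $\beta_n\ge0$ arbitrary. This is the form taken on our problem by extragradient CQ algorithms, such as the Armijo-type method of Qu and Xiu [18].

**Corollary 3.2.** *Let $x_0=\bar x$.*

(i) *For the iteration (3.1), $\mathrm d_S(x_n)$ does not tend to zero.*

(ii) *Let $\bar\lambda_n\in[0,1]$ with $\bar\lambda_n\to0$. Some run of Algorithm 1.2 with $y_n=x_n$ and $\lambda_n\le\bar\lambda_n$ converges strongly to a solution if and only if $\sum_n\bar\lambda_n=\infty$.*

*Proof.* (i) The iterates lie in $S^\perp$. If $\mathrm d_S(x_n)\to0$, they are bounded, so (2.7) holds by Remark 2.6. This contradicts Theorem 2.3(c).

(ii) Necessity is Theorem 2.3(c). For sufficiency, we use Suzuki's theorem [19]. It states that if $T$ is an averaged nonexpansive map with a fixed point, $\bar\lambda_n\to0$ and $\sum\bar\lambda_n=\infty$, then
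$$x_{n+1}=\bar\lambda_nx_0+(1-\bar\lambda_n)Tx_n$$
converges strongly to a fixed point of $T$. Take $T=I-\beta\nabla f$ with $0<\beta<2/\|A\|^2$. The resulting weights satisfy $h_{n+1,i}=(1-\bar\lambda_n)h_{n,i}$ for $i<n$. □

Halpern [13] observed that nonsummability is necessary for his own iteration. Corollary 3.2(ii) shows that no accompanying choice of stepsizes or nonnegative memory avoids it.

### 3.3 Projection and reflection methods

Let $A=I$ on an infinite-dimensional Hilbert space. The construction in the Appendix then gives a unit vector $\zeta$ and a continuous sublinear function $p$ on $C$ such that
$$C=\zeta^\perp,\qquad Q=\{q+t\zeta:\ q\in C,\ t\ge p(q)\},\qquad\sqrt{2f}\le p\le2\sqrt{2f}. \tag{3.2}$$
We can now allow the iterates to leave $C$.

**Corollary 3.3.** *Let $A=I$. Suppose that $P_Cz_0=\bar x$ and*
$$z_{n+1}\in z_n+\mathbb R\zeta+\operatorname{cone}\{P_Qz_i-z_i:\ i\le n\}. \tag{3.3}$$
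*If $\{\langle z_n,\zeta\rangle\}$ is bounded, then $\inf_n\mathrm d_S(P_Cz_n)>0$. In particular, no sequence of this form converges strongly to a point of $C\cap Q$.*

*Proof.* Write $z_n=x_n+t_n\zeta$ with $x_n\in C$. We show by induction that $P_C(z_n-P_Qz_n)$ is a nonnegative multiple of $\nabla f(y_n)$, for some $y_n\in C$ with $|\xi_j(y_n-x_n)|\le2|t_n|4^{-j}$ for all $j$. The induction hypothesis and (3.3) imply that $x_n-\bar x$ is a finite combination of the $e_j$.

If $z_n\in Q$, take $y_n=x_n$. Otherwise
$$P_Qz_n=q+p(q)\zeta,\qquad z_n-P_Qz_n=m(\sigma-\zeta)$$
for some $q\in C$, $m>0$ and $\sigma\in\partial p(q)$. Thus $x_n=q+m\sigma$ and $t_n=p(q)-m$. By sublinearity, (3.2) and (2.14), $|\xi_j(\sigma)|\le2\cdot4^{-j}$.

If $p(q)=0$, then $q\in S$ and $\xi_j(x_n)=O(4^{-j})$. This is impossible, because $\xi_j(x_n)=2^{-j}$ for large $j$. So $p(q)>0$.

Put $y_n:=q+p(q)\sigma$. The vector $p(q)(\sigma-\zeta)$ is normal to $Q$ at $q+p(q)\zeta$, so that point is $P_Qy_n$. Hence $\nabla f(y_n)=p(q)\sigma$. Also $y_n-x_n=t_n\sigma$, which completes the induction.

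It follows that $\{x_n\}$ is a run of Algorithm 1.2 with $\lambda_n\equiv0$ that satisfies (2.7). Theorem 2.3(c) applies. □

The class (3.3) contains all products, in any order, of relaxed projections onto $C$ and $Q$ with nonnegative relaxation parameters. It also contains averaged projections and allows nonnegative inertia. After the intermediate reflection in $C$ is inserted as an extra iterate, it contains the Douglas–Rachford method as well.

## 4 Conclusion

For every operator of infinite rank, we have constructed a consistent SFP on which, from an open dense set of starting points in $C$, the CQ algorithm fails to converge strongly to a solution for all real stepsizes. It also fails for all nonnegative stepsizes combined with nonnegative inertia. Among methods with nonnegative weights and trial points satisfying (2.7), strong convergence from the point $\bar x$ requires a nonsummable forgetting rate. Anchoring supplies exactly this.

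Our results do not cover methods that combine memory with coefficients of both signs, such as quasi-Newton and Anderson-type methods. Nor do they cover extragradient steps with unbounded trial stepsizes. Example 2.7 indicates that a counterexample for these, if one exists, needs a different construction.

## A Appendix: Proof of Proposition 2.2

*Step 1: the subspace and the coordinates.* Choose a unit vector $\zeta\in H_2$, orthogonal to the range of $A$ if that range is not dense. Put $E:=\zeta^\perp$ and $C:=\{x\in H_1:\langle Ax,\zeta\rangle=0\}$.

The restriction $A_C:C\to E$ of $A$ has infinite rank, and so does its adjoint. By Gram–Schmidt, there is an orthonormal sequence $e_j=A_C^*u_j$ with $u_j\in E$. If $H_1$ is separable and $A$ is injective, the range of $A_C^*$ is dense in $C$, and we may take $\{e_j\}$ to be a basis. When $A=I$, we have $E=C$ and $u_j=e_j$.

Put $u_0:=0$ and $B_jq:=(\langle u_{j-1},q\rangle,\langle u_j,q\rangle)$ for $q\in E$. Then $B_jAx=(\xi_{j-1}(x),\xi_j(x))$ for $x\in C$. Choose the weights successively, so small that (2.2) holds and
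$$\sum_j3w_j^2\|B_j\|^2/\delta_j\le\tfrac14. \tag{A.1}$$

*Step 2: smoothness in the plane.* We claim that, for every $t\ge0$, the function $\frac12(\varphi-t)_+^2$ has a $(3/\delta)$-Lipschitz gradient.

Its gradient is $(\varphi-t)_+\nabla\varphi$ on $\{\varphi>0\}$ and zero on the convex set $\{\varphi=0\}$, and is therefore continuous. By (2.1) and Proposition 2.1(iii), the local Lipschitz modulus of $\nabla\varphi$ at a point $u$ with $\varphi(u)>0$ is at most $2/(\delta|u|)$. Since $(\varphi(u)-t)_+\le|u|$ and $|\nabla\varphi|\le1$, the local modulus of the product is at most $1+2/\delta\le3/\delta$. Integrating along segments proves the claim.

*Step 3: the smoothed maximum.* For $q\in E$ and $t\ge0$, define
$$G(q,t):=\tfrac12t^2+\tfrac12\sum_j\big(w_j\varphi_j(B_jq)-t\big)_+^2,\qquad F(q):=\min_{t\ge0}G(q,t).$$
The function $G$ is jointly convex and positively homogeneous of degree two. By Step 2 and (A.1), each $G(\cdot,t)$ has a $\frac14$-Lipschitz gradient. It follows that:

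- $F$ is convex and positively homogeneous of degree two;
- $0\le F\le G(\cdot,0)\le\frac18\|\cdot\|^2$;
- $\frac18\|\cdot\|^2-F$ is convex, being a supremum of convex functions.

Let $t(q)$ be the unique minimizer. The differentiable function $G(\cdot,t(q))$ majorizes the continuous convex function $F$ and touches it at $q$. So $F$ is differentiable at $q$, with $\nabla F(q)=\nabla_qG(q,t(q))$.

Write $v_j:=w_j\varphi_j(B_jq)$. These numbers tend to zero by (A.1). If they all vanish, then $t(q)=0$. Otherwise $t(q)>0$, only finitely many $v_j$ exceed $t(q)$, and stationarity in $t$ gives
$$t(q)=\sum_j(v_j-t(q))_+\ge\max_jv_j-t(q).$$
Thus $F\circ A_C$ is the function in (2.3), and it has the stated properties.

*Step 4: the cone.* Define
$$g(q):=\sup_{h\in E}\big\{F(q+h)-\tfrac12\|h\|^2\big\}.$$
This function is convex and positively homogeneous of degree two, and $g\ge F\ge0$. The square root of a nonnegative convex function with this homogeneity is the gauge of a convex sublevel set, and hence sublinear. In particular, $\sqrt{2F}$ is sublinear and bounded by $\frac12\|\cdot\|$. Therefore
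$$2g(q)\le\sup_{r\ge0}\Big\{\big(\sqrt{2F(q)}+r/2\big)^2-r^2\Big\}=\tfrac43\cdot2F(q).$$
So $p:=\sqrt{2g}$ is continuous and sublinear, with $\sqrt{2F}\le p\le2\sqrt{2F}$. Its epigraph
$$Q:=\{q+t\zeta:\ q\in E,\ t\ge p(q)\}$$
is a closed convex cone.

By the definition of $g$, we have $g(q)+\frac12\|y-q\|^2\ge F(y)$ for all $q,y\in E$. Equality holds for $q=y-\nabla F(y)$, because the concave function $F-\frac12\|\cdot-q\|^2$ is then stationary at $y$. Hence, for every $y\in E$,
$$\tfrac12\mathrm d_Q^2(y)=\inf_{q\in E}\big\{\tfrac12\|y-q\|^2+\tfrac12p(q)^2\big\}=F(y).$$
Taking $y=Ax$ with $x\in C$ proves (2.3). When $A=I$, we also obtain (3.2). □

## References

[1] J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Mathematical Programming*, 2025.

[2] J.-B. Baillon. Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. *Journal of Functional Analysis*, 28:369–376, 1978.

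[3] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* Second edition, Springer, 2017.

[4] H. H. Bauschke, E. Matoušková and S. Reich. Projection and proximal point methods: convergence results and counterexamples. *Nonlinear Analysis*, 56:715–738, 2004.

[5] H. H. Bauschke and T. T. Tung. A family of alternating projection examples whose Cesàro means fail to converge strongly. arXiv:2611.14829, 2026.

[6] R. I. Boţ, J. Fadili and D.-K. Nguyen. The iterates of Nesterov's accelerated algorithm converge in the critical regimes. arXiv preprint, 2025.

[7] M. N. Bùi and P. L. Combettes. The Douglas–Rachford algorithm converges only weakly. *SIAM Journal on Control and Optimization*, 58:1118–1120, 2020.

[8] C. Byrne. Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Problems*, 18:441–453, 2002.

[9] Y. Censor and T. Elfving. A multiprojection algorithm using Bregman projections in a product space. *Numerical Algorithms*, 8:221–239, 1994.

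[10] A. Chambolle and C. Dossal. On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". *Journal of Optimization Theory and Applications*, 166:968–982, 2015.

[11] D. Davis, D. Drusvyatskiy and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791, 2024.

[12] O. Güler. On the convergence of the proximal point algorithm for convex minimization. *SIAM Journal on Control and Optimization*, 29:403–419, 1991.

[13] B. Halpern. Fixed points of nonexpanding maps. *Bulletin of the American Mathematical Society*, 73:957–961, 1967.

[14] H. S. Hundal. An alternating projection that does not converge in norm. *Nonlinear Analysis*, 57:35–61, 2004.

[15] G. López, V. Martín-Márquez, F. Wang and H.-K. Xu. Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Problems*, 28:085004, 2012.

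[16] E. Matoušková and S. Reich. The Hundal example revisited. *Journal of Nonlinear and Convex Analysis*, 4:411–427, 2003.

[17] Yu. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 27:372–376, 1983.

[18] B. Qu and N. Xiu. A note on the CQ algorithm for the split feasibility problem. *Inverse Problems*, 21:1655–1665, 2005.

[19] T. Suzuki. A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings. *Proceedings of the American Mathematical Society*, 135:99–106, 2007.

[20] J. Wang, Y. Hu, C. Li and J.-C. Yao. Linear convergence of CQ algorithms and applications in gene regulatory network inference. *Inverse Problems*, 33:055017, 2017.

[21] H.-K. Xu. Iterative methods for the split feasibility problem in infinite-dimensional Hilbert spaces. *Inverse Problems*, 26:105018, 2010.

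[22] *A convex feasibility problem for which Douglas–Rachford converges only weakly.* arXiv preprint, 2026; as cited in [5].
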